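# A Threshold at √n User Types for Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online collaborative filtering usually assume that user types are incoherent, so that cosine similarity on jointly explored items tells them apart. When types are close, this statistic overlooks disagreements on fewer than about $\sqrt T$ of $T$ items. We ask when an efficient algorithm can do better. We work in the latent source model of Bresler, Chen and Shah, with $n$ users of $k$ types, noisy but unambiguous preferences, and no repeated recommendations. The answer changes abruptly at $k=\sqrt n$. Suppose that $n\ge kT$ and that $T$ exceeds a polylogarithmic learning time. Our main result is that if $k\le n^{1/2-\eta}$, a polynomial-time algorithm recommends at most $T^{\varepsilon}$ unlikable items per user in expectation, for any fixed $\varepsilon,\eta>0$ and with no separation between types. For every $k$ the algorithm achieves $T^{1/2+\varepsilon}$. For $k\ge n^{1/2+\eta}$ the exponent $1/2$ is optimal under the bipartite planted clique conjecture. The algorithm compares users on item sets mined from high-order co-rating statistics, and it explores jointly on items that it would recommend anyway.

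## 1 Introduction

A recommendation system learns about a user largely through other users. Collaborative filtering finds users with similar ratings and recommends what they liked, so its accuracy depends on how small a difference in taste it can detect. In the online setting, every rating used for this purpose also costs a recommendation.

Bresler, Chen and Shah [1] introduced a latent source model for this setting. Their algorithm uses random exploration to learn about items, and joint exploration, in which all users rate the same items, to compute cosine similarities between users. Its guarantee requires different types to be incoherent. Yet two audiences can agree on nearly everything and differ on a small niche. An inner product of $T$ noisy ratings fluctuates by about $\sqrt T$, and a smaller niche is lost in this fluctuation. Comparing the users on the niche alone would reveal the difference, but the niche is unknown. Is $\sqrt T$ a limitation of cosine similarity, or of every efficient recommender?

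We show that the answer depends on whether there are more types than users per type. Suppose that $n\ge kT$. Our main contribution is a polynomial-time algorithm that makes $T^\varepsilon$ bad recommendations per user when $k\le n^{1/2-\eta}$, however the types are arranged. It finds polynomially many item sets on which every substantial disagreement becomes visible. It then shrinks clusters of users and their item lists together, so that long periods of joint exploration become cheap. We complement the algorithm with a reduction from bipartite planted clique. Under that conjecture, once $k\ge n^{1/2+\eta}$, no polynomial-time algorithm improves on the exponent $1/2$, which inner products over all jointly explored items already attain.

**Outline.** Section 2 recalls the model. Section 3 gives the algorithm and its guarantee, which Section 4 proves. Section 5 gives the lower bounds, and Section 6 discusses earlier work and a consequence for learning mixtures. Deferred proofs are in the appendix.

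## 2 The Model and Learning Problem

There are $n\ge2$ users and $m$ items. Each user independently receives one of $k$ types, uniformly at random. Users of the same type share a preference vector $p_u\in[0,1]^m$. Given the types, the ratings $Y_{ui}\in\{-1,+1\}$ are independent, with $\mathbb P(Y_{ui}=+1)=p_{ui}$. We write $q_{ui}=2p_{ui}-1$ for the mean rating. Item $i$ is *likable* for $u$ if $p_{ui}>1/2$, and every type has at least $\mu m$ likable items.

At each time step, the system recommends to each user an item that the user has not consumed, and observes the rating. Let $r_+^{(T)}$ be the expected total number of likable items recommended in $T$ steps, which is the objective in [1]. We study the regret
$$\mathrm{Reg}(T)\triangleq T-r_+^{(T)}/n,$$
the expected number of unlikable recommendations per user.

The $k$ preference vectors are unknown and need not be separated, or even distinct. All logarithms are natural unless marked otherwise.

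## 3 An Itemset Collaborative Filtering Algorithm and Its Performance Guarantee

Our algorithm, Itemset-Greedy, begins with one short period of random exploration. It then maintains overlapping clusters of users, each with a list of items that its members appear to like. In each round, a cluster jointly explores a random part of its list and splits into more homogeneous clusters with cleaner lists.

**Algorithm.** The inputs are $n,m,T$, constants $\varepsilon,\eta\in(0,1/2)$, and an exploration budget $X\ge1$. We may assume $X\le T^{1-\varepsilon}$, as our bound is trivial otherwise. Set
$$b=\varepsilon/50,\qquad B=T^b,\qquad D=B^{40}X,\qquad W=(3DB)^{4/3},\qquad \rho=B^3X/T .$$
If $m>BT$, keep $\lfloor BT\rfloor$ uniformly random items, and from now on let $m$ be the number kept. Let $E_j=m/B^j$ and $\pi_j=D/E_j$, and let $L$ be the least $j$ with $E_j\le DB^2$. Define constants
$$a_0=1,\qquad \ell_j=\lceil(1+1/b)/a_j\rceil,\qquad a_{j+1}=\eta/(18\ell_j),$$
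and let $r_j$ be the least even integer that is at least $\ell_j\log n/\log B$.

*Random sets.* For each user $u$, the set $\Omega_u$ contains each item independently with probability $\rho$. Independently, starting from $U_0=[m]$, the pool $I_j$ contains each item of $U_j$ independently with probability $\pi_j$, and $U_{j+1}=U_j\setminus I_j$, for $0\le j<L$.

*Clusters.* A cluster is a set $C$ of users together with an integer *depth* $h_C(u)$, which is positive on $C$ and zero elsewhere. Its *core* is $C^\circ=\{u:h_C(u)\ge2\}$. Depth will certify that a user's whole type lies in the cluster.

The only cluster of level 0 is $[n]$. It has depth $L+2$ everywhere, scores $c_{Ci}=0$, and lists $A^-(C)=A(C)=[m]$. For a cluster $C$ of level $j\ge1$, the *score* $c_{Ci}$ is the average of $Y_{ui}$ over the members $u$ with $i\in\Omega_u$, or zero if there are none. Its inherited list and its own list are
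$$A^-(C)=A(\text{parent of }C)\cap U_j,\qquad A(C)=\{i\in A^-(C):c_{Ci}>0\}.$$
The *block* of a level-$j$ cluster is $A(C)\cap I_j$. All its members will rate its block.

*Item sets.* Fix a cluster $C$ of level $j<L$ and a set $Q$ of four of its members. Let $I_Q$ be the block with $\bigcup_{w\in Q}\Omega_w$ removed. For each tuple $x$ of $r_j$ distinct items of $I_Q$, compute
$$\widehat M(x)=\sum_{w\in C\setminus Q}\ \prod_{l=1}^{r_j}Z_{wx_l},\qquad Z_{wi}=\frac{Y_{wi}-c_{Ci}}2\,\mathbf 1\{i\notin\Omega_w\}.$$
Call $x$ *heavy* if $|\widehat M(x)|\ge2\sqrt n\log n$. Let $\nu(y)$ count the heavy tuples that begin with the sequence $y$. The family $\mathcal F_Q$ consists of $I_Q$ and, for each proper prefix $y$ of a heavy tuple (including the empty prefix), the set of its popular continuations
$$J(y)=\{i:\nu(yi)\ge\nu(y)/W\}.$$
Note that $|J(y)|\le W$.

*Neighbors.* Distinct users $u,v\in C^\circ$ are *neighbors* if
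$$\langle Y_u-Y_v,\;Y_{u'}-Y_{v'}\rangle_J\le B\sqrt{|J|}\tag{1}$$
for all distinct $u',v'\in C\setminus\{u,v\}$ and all $J\in\mathcal F_{\{u,v,u',v'\}}$. Here $\langle\cdot,\cdot\rangle_J$ is the inner product restricted to $J$. After division by $|J|$, the left side is a signed sum of four cosine similarities on $J$. The relation is symmetric and defines a graph on $C^\circ$.

*Children.* Compute a family of subsets of $C^\circ$ such that, in this graph,

- every ball of radius $L$ lies in some subset;
- any two users in the same subset are at distance at most $\Lambda\triangleq6L\log_2n$;
- every user lies in at most $1+\log_2n$ subsets.

Appendix A.4 recalls the standard construction. Give each subset $C'$ the depth
$$h_{C'}(u)=\min\{h_C(u)-1,\ \mathrm{dist}(u,C^\circ\setminus C')\}\quad\text{for }u\in C^\circ,\tag{2}$$
and depth zero outside $C^\circ$. Distances may be infinite. The subsets with nonempty core are the children of $C$.

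> **Algorithm 1: Itemset-Greedy**
>
> 1. (**Random exploration**) Recommend the items of $\Omega_u$ to each user $u$. Users who finish early receive arbitrary items.
> 2. For $j=0,\dots,L-1$, spend $|I_j|$ time steps as follows, and then compute the children of all level-$j$ clusters.
>    - (**Joint exploration**) Recommend to $u$ an unconsumed item from the block of a level-$j$ cluster containing $u$.
>    - (**Exploitation**) If there is none, pick a level-$j$ cluster $C$ containing $u$ and recommend a uniformly random unconsumed item of $A(C)$.
> 3. (**Exploitation**) Until time $T$, exploit in the same way with the level-$L$ clusters.

A rating obtained before the algorithm needs it is stored and not examined until then. If a rule cannot be followed, any unconsumed item is recommended.

**Theoretical performance guarantee.** We keep the first condition of [1] and drop the second, incoherence.

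**A1 (No $\Delta$-ambiguous items).** $|p_{ui}-1/2|\ge\Delta>0$ for every $u$ and $i$.

**Theorem 1.** *For all $\varepsilon,\eta\in(0,1/2)$ there is a constant $K$ with the following property. Assume A1, $X\ge\max\{1,kT/n\}$, and*
$$T_{\rm learn}\triangleq\Big(\frac{\log n}{\mu\Delta}\Big)^K\le T\le\frac{\mu m}2 .$$
*Suppose also that*
$$\text{(i) }\ k\le n^{1/2-\eta}\qquad\text{or}\qquad\text{(ii) }\ X\ge\sqrt T .$$
*Then Itemset-Greedy runs in time polynomial in $n$ and $m$, and*
$$\mathrm{Reg}(T)\le X\,T^{\varepsilon}.$$

Consider $n\ge kT$, which includes the regime $n\ge km$ of [1]. With $X=1$, case (i) gives regret $T^\varepsilon$. With $X=\sqrt T$, case (ii) gives regret $T^{1/2+\varepsilon}$ for every $k$, and its proof uses only the set $J=I_Q$ in (1). Neither choice requires knowing $k$, $\mu$ or $\Delta$.

Two examples show what the algorithm has to cope with.

**Example 1.** Let each type like every item with probability $2/3$, except for its own $d$ items, which it likes with probability $1/3$. The incoherence parameter of [1] then satisfies $1-\gamma\le4d/m$. The learning time proved there grows at least as $(1-\gamma)^{-2}$, so it exceeds $m$ when $d=o(\sqrt m)$. Theorem 1 applies whenever $d\le m/2$, with $\mu=1/2$.

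**Example 2.** Identify the types with vectors $x\in\mathbb F_2^{\log_2k}$. Label $d$ hidden items with vectors $v_i$, any $r$ of which are linearly independent; a greedy choice works if $d^r<k$. Type $x$ likes hidden item $i$ with probability $1$ if $\langle x,v_i\rangle=0$, and with probability $1/3$ otherwise. It likes all other items with probability $2/3$. An average type has $d/2$ unlikable items, but any $r$ ratings of a random user are independent and identically distributed. This is why we use tuples whose length is of order $\log n/\log T$.

## 4 Proof of Theorem 1

The analysis uses the quantities
$$D'=D/B^3,\qquad \tau_j=B^{-a_j},\qquad\theta_j=\tau_{j+1}^2 .$$
The assumptions give $n/k\ge T/X\ge B^{50}$ and $2T\le m\le B^{1+1/b}$. It follows that $1\le L\le1/b$ and, for $j<L$,
$$\pi_j<B^{-2},\qquad 1/B\le\tau_j\le\theta_j,\qquad m\tau_j^{\ell_j}\le1,\qquad n^{\ell_j}\le B^{r_j}\le n^{3\ell_j}.\tag{3}$$

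In particular, there are at most $m^{r_j}\le n^{3\ell_j(1+1/b)}$ tuples. Each user lies in at most $(1+\log_2n)^j$ clusters of level $j$. Thus the running time is polynomial.

All the exponents $a_0,\dots,a_L$ are bounded below in terms of $\varepsilon$ and $\eta$. By taking $K$ large, we may therefore assume that $B$ and $1/\tau_L$ exceed any fixed multiple of any fixed power of $\log n/(\mu\Delta)$. We do so without further comment.

Fix a level-$j$ cluster $C$. An item $i\in A^-(C)$ is an *outlier* for $u\in C$ if $|q_{ui}-c_{Ci}|>\tau_j$. Two members $u,v$ *dispute* item $i$ if $|q_{ui}-q_{vi}|>4\theta_j$. We call $C$ *good* if

- **(a)** $|h_C(u)-h_C(v)|\le1$ whenever $u,v\in[n]$ have the same type, and
- **(b)** every member has at most $E_j$ outliers.

By (a), a good cluster contains the entire type of each user in its core.

Let $z_{wi}=\frac12(q_{wi}-c_{Ci})\mathbf 1\{i\notin\Omega_w\}$, and define $M(x)$ like $\widehat M(x)$, with $z$ in place of $Z$. The event $\mathcal E_{\rm good}$ asks for the following.

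- **G1.** Every type has at least $n/(2k)$ users. Every user has at least $\max\{2T,\mu m/2\}$ likable items, of which at least 90% lie in $U_L$. Also $|\Omega_u|\le2B^4X$ and $|I_j|\le2\pi_jm$ for all $u$ and $j$.
- **G2.** If $C$ has level $j\ge1$ and at least $n/(2k)$ members, then $c_{Ci}$ is within $1/B$ of $\frac1{|C|}\sum_{v\in C}q_{vi}$ for all $i\in U_j$.
- **G3.** In a cluster $C$ of level $j<L$, a member with at most $E_j$ outliers has at most $2D$ outliers in the block. Two members who dispute more than $8D'/\pi_j$ items of $A(C)$ dispute at least $4D'$ items of the block.
- **G4.** Every $\widehat M(x)$ is within $\sqrt n\log n$ of $M(x)$. Every statistic in (1) is within $B\sqrt{|J|}$ of $\langle q_u-q_v,q_{u'}-q_{v'}\rangle_J$.

**Lemma 1.** $\mathbb P(\mathcal E_{\rm good})\ge1-1/T$.

On this event the analysis of the clusters is deterministic. Its central step shows that wherever a type departs from the scores of its cluster, some small mined set captures much of the departure.

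**Lemma 2.** *Assume $\mathcal E_{\rm good}$ and $k\le n^{1/2-\eta}$. Let $C$ be a good cluster of level $j<L$, let $u\in C^\circ$, and let $Q$ be a set of four members. Suppose that $S\subseteq I_Q$, $|S|\ge D'$, and $|q_{ui}-c_{Ci}|>2\theta_j$ for all $i\in S$. Then some $J\in\mathcal F_Q$ satisfies*
$$|J|\le W\qquad\text{and}\qquad|J\cap S|\ge|S|/(2B)^4 .$$

The threshold $\sqrt n$ arises here. One type contributes nearly $n/k$ to a statistic $\widehat M(x)$ whose noise is about $\sqrt n$. Up to small powers of $B$, the resulting set $J$ contains $D$ informative items among $D^{4/3}$. An inner product on $J$ fluctuates by only $D^{2/3}$, so the test (1) detects them.

**Lemma 3.** *Assume $\mathcal E_{\rm good}$ and either (i) or (ii). In a good cluster $C$ of level $j<L$, core users of the same type are neighbors, and any two neighbors dispute at most $8E_j/B^3$ items of $A(C)$.*

Lemmas 1–3 are proved in Appendices A.1–A.3. They imply that each round divides the bound on the number of outliers by $B$.

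**Lemma 4.** *Assume $\mathcal E_{\rm good}$ and either (i) or (ii). Then every cluster is good, and for each $j\le L$ every user has depth $L+2-j$ in some level-$j$ cluster.*

*Proof.* Both claims hold at level 0. Let $C$ be good of level $j<L$, and let $C'$ be a child of $C$.

For (a), take $u,v$ of the same type. If both lie in $C^\circ$, they are neighbors, so each term in the minimum (2) differs by at most one between them. If only $u$ lies in $C^\circ$, then $h_C(u)=2$, so $h_{C'}(u)\le1$ and $h_{C'}(v)=0$. If neither does, both depths are zero. This proves (a). Since $C'$ has a nonempty core, it contains an entire type, and G2 applies to it.

For (b), fix $u\in C'$. Every $v\in C'$ is joined to $u$ by a path of at most $\Lambda$ edges. By Lemma 3, $|q_{ui}-q_{vi}|\le4\Lambda\theta_j$ for all but $8\Lambda E_j/B^3$ items of $A(C)$. Let $f_i$ be the fraction of $v\in C'$ for which this inequality fails at $i$. Averaging over $v$ gives
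$$|\{i\in A(C):f_i>1/B\}|\le8\Lambda E_j/B^2\le E_{j+1}.\tag{4}$$
For every other $i\in A^-(C')$, G2 gives
$$|q_{ui}-c_{C'i}|\le4\Lambda\theta_j+\frac2B+\frac1B\le(4\Lambda+3)\tau_{j+1}^2\le\tau_{j+1}.$$
This proves (b).

Finally, suppose $h_C(u)=L+2-j$. Some subset $C'$ in the cover contains the ball of radius $L$ around $u$. Then (2) gives $h_{C'}(u)=L+1-j\ge2$, so $C'$ is a child. ∎

We now bound the regret on $\mathcal E_{\rm good}$. Let $u$ belong to a level-$j$ cluster $C$. Since $|q_{ui}|\ge2\Delta>\tau_j$, every unlikable item of $A(C)$ is an outlier for $u$, and so is every likable item of $A^-(C)\setminus A(C)$.

The same holds for the ancestors of $C$. Hence the scores have removed at most $\sum_{l\ge1}E_l\le2m/B\le\mu m/20$ of the user's likable items, and G1 gives $|A(C)|\ge1.6\,T$. The list therefore always has at least $T/2$ unconsumed items. An exploitation step at level $j$ is thus unlikable with probability at most $2E_j/T$.

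The expected number of unlikable items given to $u$ is then at most the sum of

- $2B^4X$ for random exploration;
- $2D(1+\log_2n)^j\le DB$ for joint exploration in round $j$, by G3;
- $2\pi_jm\cdot2E_j/T=4Dm/T\le4DB$ for exploitation in round $j$;
- $T\cdot2E_L/T\le2DB^2$ for the final exploitation.

The complement of $\mathcal E_{\rm good}$ contributes at most $1$. Therefore
$$\mathrm{Reg}(T)\le2B^4X+5LDB+2DB^2+1\le DB^3\le XT^\varepsilon,$$
which proves Theorem 1. ∎

## 5 Matching Lower Bounds

The computational lower bound rests on the bipartite planted clique conjecture of Brennan and Bresler [2, Conjecture 2.3]. We need only the following form.

**Conjecture (BPC).** *Let $N$ and $m$ be polynomially related, with $\kappa=o(\sqrt N)$ and $d=o(\sqrt m)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, a uniformly random matrix in $\{0,1\}^{N\times m}$ from one in which a uniformly random $\kappa\times d$ submatrix has been set to one.*

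**Theorem 2.** *Fix $\alpha\in(0,1)$, $\beta>0$ and $\varepsilon\in(0,1/2)$. Let $k=\lceil n^\alpha\rceil$, $T=\lceil n^\beta\rceil$ and $m=4T$. Consider instances with $\mu=1/2$ and all $p_{ui}\in\{1/3,2/3\}$.*

*(a) Every algorithm has regret at least $\max\{1/2,\ kT/(8n)\}$ on some such instance.*

*(b) If $\alpha>1/2$ and BPC holds, no polynomial-time algorithm has regret at most $T^{1/2-\varepsilon}$ on all such instances for all large $n$.*

The proof is in Appendix A.5. Part (a) is a standard argument (compare [3]), included for completeness.

Together, the two theorems determine the polynomial-time regret exponent. Fix $\mu\le1/2$ and $\Delta\le1/6$, and take $k$ and $T$ as in Theorem 2. The infimum of the exponents $e$ for which a polynomial-time algorithm guarantees regret $O(n^e)$ whenever $T\le\mu m/2$ is
$$
\begin{cases}\max\{0,\ \alpha+\beta-1\}&\text{if }\alpha<1/2,\\[2pt] \max\{\beta/2,\ \alpha+\beta-1\}&\text{if }\alpha>1/2,\text{ assuming BPC.}\end{cases}
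$$
For every $\beta<1$, the exponent jumps from $0$ to $\beta/2$ as $k$ crosses $\sqrt n$. The jump is purely computational: the remark in Appendix A.3 shows that it disappears if running time is unrestricted.

## 6 Discussion and Related Work

With fewer than $n^{1/2-\eta}$ types, dropping incoherence costs an efficient recommender at most a factor $T^\varepsilon$ over the lower bound of Theorem 2(a). This is a statement about exponents. The constant $K$ and the degree of the running time are very large, and we do not propose the algorithm for practical use. We leave open whether $T^\varepsilon$ can be replaced by a polylogarithm in polynomial time, and what happens when $k=n^{1/2+o(1)}$.

The model and the two kinds of exploration are from [1]. Heckel and Ramchandran [4] treat one-class feedback, also with separated types. Bresler and Karzand [3, 5] obtain regret bounds that are optimal up to logarithms, but for independent random preferences, which are well separated. Bresler, Shah and Voloch [6] avoid separation by assuming a low-dimensional item space. Pasteris et al. [7] allow arbitrary noiseless types and obtain regret $O(k(1+m/n))$ per user; their robust version has regret that grows with the amount of perturbation. Ariu et al. [8] give gap-dependent bounds for noisy clusters. Pal et al. [9] maximize expected ratings with a constant number of clusters under spectral assumptions, and they too refine user groups and item sets in phases. To our knowledge, no earlier polynomial-time algorithm attains regret $T^\varepsilon$ for polynomially many arbitrary noisy types.

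Several of our ingredients are borrowed. Comparing two rows through their inner products with other rows is used by Zhang, Levina and Zhu [10]. The covers are those of Awerbuch and Peleg [11]. The principle that a small component shows up in high even moments underlies [12, 13], and Diakonikolas et al. [14] use entrywise moment estimates to handle sparse directions. Our prefix count is related to the spread arguments of [15]. Planted clique was used for regret lower bounds by Awasthi et al. [16].

The proof also gives a result on learning mixtures, which does not need A1 and is proved in Appendix A.6.

**Corollary 1.** *Fix $\varepsilon,\eta,\Delta\in(0,1/2)$ and let $n^\eta\le m\le n^{1/\eta}$. Draw $n$ samples from a mixture of product distributions on $\{-1,+1\}^m$ whose weights are all at least $n^{-1/2+\eta}$. Suppose that the probability vectors of any two components differ by at least $\Delta$ in at least $m^\varepsilon$ coordinates. Then a polynomial-time algorithm recovers the partition of the samples into components with probability $1-o(1)$.*

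For $k$ components of equal weight, slightly more than $k^2$ samples thus suffice. At comparable separations, the moment methods of [12–14] use larger polynomial sample sizes. The closest comparison is with Carpentier and Verzelen [17], who study low-degree polynomials for Gaussian mixtures with random centers and $k>m$. There the required squared separation starts to fall below $\sqrt m$ at $n=k^2$, but it falls gradually, and becomes subpolynomial only once $n$ is about $k^3$ or more. They also prove lower bounds for Bernoulli mixtures that cancel moments using codes [18], as Example 2 does. In both works the difference between components is spread thinly over all coordinates. When it is instead carried by coordinates with a constant gap, Corollary 1 shows that the whole drop occurs at $n=k^{2+o(1)}$, for arbitrary centers.

## A Appendix

We regard the whole matrix $Y$ as drawn in advance. The clusters, lists and scores are then functions of $Y$, the sets $\Omega_u$ and the pools, and do not depend on the choices made during exploitation. An event is *overwhelming* if it fails with probability $\exp(-\Omega(\log^2n))$. When the level is fixed, we drop the subscript $j$ from $r,\ell,\theta$.

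### A.1 Proof of Lemma 1

The event $\mathcal E_{\rm good}$ consists of $n^{O(1)}$ requirements, and $T\le n^{1/\varepsilon}$. It suffices to show that each requirement is overwhelming.

*G1.* These are Chernoff bounds. A type has expected size $n/k\ge B^{50}$. If the items were subsampled, a type retains in expectation at least $\mu\lfloor BT\rfloor\ge4T$ likable items, and the bound applies to sampling without replacement [19]. Items fall outside $U_L$ independently, each with probability at most $L/B^2$. Finally, $\mathbb E|\Omega_u|\le B^4X$ and $\mathbb E|I_j|\le\pi_jm$, where $\pi_jm\ge D$.

From here on, condition on the types and on the items kept. By induction on $j$, the members and depths of the level-$j$ clusters are determined by $I_0,\dots,I_{j-1}$ and by the restrictions of $Y$ and the sets $\Omega_u$ to those pools.

*G2.* Condition on that information, and fix $C$ and $i\in U_j$. The number of members $u$ with $i\in\Omega_u$ is binomial with mean at least $\rho n/(2k)\ge B^3/2$. It is therefore at least $B^3/4$ with overwhelming probability. Given their number, these members form a uniformly random subset of $C$. Apply Hoeffding's inequality first to this subset and then to its ratings. Each step has error at most $1/(2B)$, except with probability $2e^{-B/32}$.

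*G3.* Condition on $Y$, the sets $\Omega_u$, and $I_0,\dots,I_{j-1}$. This fixes the outliers and the disputed items of each level-$j$ list, while $I_j$ is still an independent sample of $U_j$ at rate $\pi_j$. The two counts are binomial, with means at most $D$ and more than $8D'$ respectively. Chernoff bounds give both claims.

*G4.* Condition on all the pools, the sets $\Omega_u$, the ratings of items outside $U_j$, and the ratings $Y_{ui}$ with $i\in\Omega_u$. This fixes the level-$j$ clusters, scores and blocks. The remaining ratings of items in $I_j$ are independent with means $q_{ui}$.

The items of a tuple $x$ are distinct, so $\widehat M(x)$ has mean $M(x)$. It is a sum of at most $n$ independent terms in $[-1,1]$. The first requirement thus fails with probability at most $2e^{-(\log^2n)/2}$.

Now condition also on the rows outside $Q$, which fixes $\mathcal F_Q$. For $J\in\mathcal F_Q$ we have $J\subseteq I_Q$, so none of the ratings in (1) has been conditioned on. The statistic is a sum of $|J|$ independent terms in $[-4,4]$ with the stated mean. The second requirement fails with probability at most $2e^{-B^2/32}$. ∎

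### A.2 Proof of Lemma 2

No user rates an item twice, so we can estimate only moments with distinct indices. We first show that an even power remains almost nonnegative when the terms with repeated indices are deleted.

**Lemma 5.** *For $y\in[-1,1]^s$, let $P_r(y)$ be the sum of $y_{i_1}\cdots y_{i_r}$ over all ordered $r$-tuples of distinct indices. If $r\le s$ is even, then $P_r(y)\ge-(16rs)^{r/2}$.*

*Proof.* Since $P_r$ is multilinear, we may assume $y\in\{-1,1\}^s$. With $a=\sum_iy_i$, we have $P_0=1$, $P_1=a$, and the Krawtchouk recurrence
$$P_{l+1}=aP_l-l(s-l+1)P_{l-1}.$$
Hence $P_r=\det(aI-R)$, where $R$ is the symmetric tridiagonal $r\times r$ matrix with zero diagonal and off-diagonal entries $\sqrt{l(s-l+1)}$. Its norm is at most $2\sqrt{rs}$. If $|a|\ge\|R\|$, then $aI-R$ is semidefinite and of even order, so $P_r\ge0$. Otherwise $|P_r|\le(2\|R\|)^r\le(16rs)^{r/2}$. ∎

In this subsection and the next, the bound $|\Omega_w|\le2B^4X\le D'/8$ is used only through the following consequence:
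$$\text{each }\Omega_w\text{ contains at most }D'/8\text{ of any given member's outliers in the block.}\tag{5}$$
We prove Lemma 2 in three steps. Let $\mathcal H$ be the set of heavy tuples.

*Step 1: there are few heavy tuples.* By goodness and G3, every member $w$ has at most $2D$ outliers in the block. Hence, by (3),
$$\sum_{i\in I_Q}|z_{wi}|^\ell\le2D+m\tau_j^\ell\le3D.$$
The triangle inequality for the $\ell$-norm gives
$$\Big(\sum_x|M(x)|^\ell\Big)^{1/\ell}\le\sum_{w\in C\setminus Q}\Big(\sum_{i\in I_Q}|z_{wi}|^\ell\Big)^{r/\ell}\le n(3D)^{r/\ell}.$$
By G4, every heavy tuple has $|M(x)|\ge1$. Using (3) again,
$$|\mathcal H|\le n^\ell(3D)^r\le(3DB)^r=W^{3r/4}.\tag{6}$$

*Step 2: many tuples in $S$ are heavy.* For $i\in S$, let $\sigma_i$ be the sign of $q_{ui}-c_{Ci}$. Summing over tuples of distinct items of $S$, set
$$\Sigma\triangleq\sum_x\sigma_{x_1}\cdots\sigma_{x_r}M(x)=\sum_{w\in C\setminus Q}P_r\big((\sigma_iz_{wi})_{i\in S}\big).$$

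Since $u$ is in the core, $C\setminus Q$ contains at least $n/(2k)-4\ge n^{1/2+\eta}/4$ users $w$ of its type. For each of them, $\sigma_iz_{wi}\ge0$ throughout $S$. The items of $S$ are outliers for $u$, so (5) shows that $\sigma_iz_{wi}>\theta$ for all but $D'/8$ of them. Such a user therefore contributes at least
$$\theta^r(|S|-D'/8-r)^r\ge(\theta/2)^r|S|^r\ge B^{-3a_{j+1}r}|S|^r\ge n^{-\eta/2}|S|^r .$$
The last step uses $B^r\le n^{3\ell}$ and $a_{j+1}=\eta/(18\ell)$.

By Lemma 5 and $16r/|S|\le B^{-2}$, every other user contributes at least $-|S|^rB^{-r}\ge-|S|^r/n$. Thus
$$\Sigma\ge\big(n^{(1+\eta)/2}/4-1\big)|S|^r .$$

On the other hand, $|M(x)|\le n$ always, and $|M(x)|\le3\sqrt n\log n$ if $x$ is not heavy. So $\Sigma\le n|\mathcal H\cap S^r|+3\sqrt n\log n\,|S|^r$. Comparing the two bounds gives
$$|\mathcal H\cap S^r|\ge|S|^r/n\ge(|S|/B)^r.\tag{7}$$

*Step 3: some prefix has many popular continuations in $S$.* Call position $l$ of a tuple $x$ *popular* if $x_l\in J(x_1\cdots x_{l-1})$, where we set $J(y)=\emptyset$ if $\nu(y)=0$. For heavy $x$, (6) gives
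$$\prod_{l=1}^r\frac{\nu(x_1\cdots x_l)}{\nu(x_1\cdots x_{l-1})}=\frac1{|\mathcal H|}\ge W^{-3r/4}.$$
Every factor is at most one, and the factor at an unpopular position is less than $1/W$. Hence every heavy tuple has at least $r/4$ popular positions.

Let $\phi=\max_y|J(y)\cap S|/|S|$, and draw $x$ uniformly from $S^r$. Given the earlier entries, each position is popular with probability at most $\phi$. A union bound over sets of positions shows that $x$ is heavy with probability at most $2^r\phi^{r/4}$. By (7), this probability is at least $B^{-r}$. Therefore $\phi\ge(2B)^{-4}$. ∎

### A.3 Proof of Lemma 3

If $u$ and $v$ have the same type, then $q_u=q_v$, and G4 shows that (1) always holds.

Suppose instead that $u,v\in C^\circ$ dispute more than $8E_j/B^3=8D'/\pi_j$ items of $A(C)$. By G3, they dispute at least $4D'$ items of the block. At each of these items, $q_{ui}$ or $q_{vi}$ is more than $2\theta$ from $c_{Ci}$. By symmetry, we may assume that this holds for $u$ on at least $2D'$ of them. These items are outliers for $u$.

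Choose $u'\ne u$ of the type of $u$ and $v'\ne v$ of the type of $v$. Both lie in $C$. Let $Q=\{u,v,u',v'\}$. By (5), a set $S$ of at least $D'$ of the selected items lies in $I_Q$. For each $J\in\mathcal F_Q$,
$$\langle q_u-q_v,\,q_{u'}-q_{v'}\rangle_J=\sum_{i\in J}(q_{ui}-q_{vi})^2\ge16\theta^2|J\cap S|\ge\frac{16|J\cap S|}{B^2}.$$
By G4, it suffices to find $J$ for which the right side exceeds $2B\sqrt{|J|}$.

In case (i), take $J$ from Lemma 2. The right side is at least $D/B^9$. This exceeds $2B\sqrt W=2B(3DB)^{2/3}$, because $D\ge B^{40}$.

In case (ii), take $J=I_Q$. The right side is at least $16B^{35}X$, which exceeds $2B\sqrt{BT}\ge2B\sqrt{|J|}$.

In both cases (1) fails, so $u$ and $v$ are not neighbors. ∎

*Remark.* With unrestricted running time, neither (i) nor (ii) is needed. For every two sets of $\lceil B^3\rceil$ members outside $Q$, add to $\mathcal F_Q$ the set of items of $I_Q$ on which their average ratings differ by more than $2\theta$. Raise the threshold in (1) and G4 to $B^3\sqrt{|J|}$. Each test now deviates with probability at most $2e^{-B^6/32}$, which permits a union bound over the $n^{O(B^3)}$ sets.

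In the proof above, take the first $\lceil B^3\rceil$ users outside $Q$ of each of the two types. With overwhelming probability, their averages are within $\theta/2$ of $q_u$ and $q_v$ on all items. The resulting $J$ contains $S$, and $|q_{ui}-q_{vi}|>\theta$ throughout $J$. The mean of the statistic is then at least $\theta^2|J|>2B^3\sqrt{|J|}$. The rest of the proof of Theorem 1 is unchanged.

### A.4 Constructing the Cover

We use ball growing [11]. Write $\mathcal B(x,t)$ for the ball of radius $t$ around $x$. Initially no vertex is *served*. Each phase starts with $V$ equal to the set of unserved vertices, and repeats the following until $V$ is empty.

1. Pick $x\in V$ and the least $i\ge0$ with $|\mathcal B(x,2L(i+1))\cap V|\le2|\mathcal B(x,2Li)\cap V|$.
2. Mark $\mathcal B(x,2Li)\cap V$ as served, and output its $L$-neighborhood in the full graph.
3. Remove $\mathcal B(x,2L(i+1))$ from $V$.

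The count doubles at every smaller index, so $i\le\log_2n$. Any two vertices of an output set are therefore within distance $2(2Li+L)\le\Lambda$.

Sets served in the same phase are more than $2L$ apart, so their $L$-neighborhoods are disjoint. Each phase serves at least half of the unserved vertices, so there are at most $1+\log_2n$ phases. Finally, the ball of radius $L$ around a vertex lies in the set that was output when the vertex was served. ∎

### A.5 Proof of Theorem 2

*Part (a).* Split the items into pairs. Each type independently finds one uniformly random item of each pair likable. The first recommendation to any user is unlikable with probability $1/2$.

Now reveal the users' types to the algorithm. The users of a nonempty type receive items from at least $T/2$ pairs. The first recommendation from a given pair to a given type, with ties broken by user index, is unlikable with probability $1/2$. At least $k/2$ types are nonempty in expectation. The regret averaged over these instances is therefore at least $kT/(8n)$.

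*Part (b).* Suppose that a polynomial-time algorithm has regret at most $R=T^{1/2-\varepsilon}$. We may assume that it first relabels the users and items uniformly at random. Set
$$d=\lfloor T^{(1-\varepsilon)/2}\rfloor,\qquad k_0=\lfloor k/2\rfloor,\qquad k_1=k-k_0+1,$$
$$\kappa=\lceil n\log^3n/k\rceil,\qquad N=\kappa k_1,\qquad g=\lceil\log^2n\rceil .$$
Then $R=o(d)$ and $d=o(\sqrt m)$. Since $\alpha>1/2$, also $\kappa=o(\sqrt N)$.

Consider the following random instance. Each of the types $1,\dots,k_0$ has an independent uniformly random set of $d$ unlikable items, and the other types find every item likable. By symmetry, conditioned on user 1 having type 1, this user receives in expectation at most $Rk/k_0\le3R$ unlikable items.

**The test.** Given an $N\times m$ binary matrix, convert it to ratings. Each one independently becomes $-1$ with probability $2/3$, and all remaining entries become $+1$. An entry of the planted submatrix is then liked with probability $1/3$, and any other entry with probability $2/3$.

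For each of the first $n$ converted rows $y$, run the recommender $g$ times. In each run, user 1 has ratings $y$. Each other user independently does one of the following.

- With probability $k_1/k$, the user takes an unused converted row. Run $t$ draws these from rows $tn+1,\dots,(t+1)n$.
- Otherwise, the user takes a uniformly random type in $\{2,\dots,k_0\}$. We generate these types and their users' ratings ourselves, afresh in each run.

Let $\widehat S$ be the set of items $i$ with $y_i=-1$ that were recommended to user 1 in fewer than $g/50$ runs. Declare "planted" if, for some $y$, we have $|\widehat S|\ge d/2$ and at least $\kappa$ rows of the input are all ones on $\widehat S$. This takes polynomial time.

**The uniform case.** The test errs only if the input has an all-ones $\kappa\times\lceil d/2\rceil$ submatrix. This has probability at most $N^\kappa m^d2^{-\kappa d/2}=o(1)$, since $\kappa$ and $d$ both grow polynomially.

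**The planted case.** Let $S$ be the set of planted columns, and for a row $y$ let $S_y=\{i\in S:y_i=-1\}$. It suffices to show that, with probability $1-o(1)$, some $y$ has $\widehat S=S_y$ and $|S_y|\ge d/2$. This event involves only the first $(g+1)n$ rows.

Making $t$ draws with and without replacement from an urn of $N$ balls of two colors gives laws within total variation distance $4t/N$ [20]. At a cost of $4(g+1)n/N=o(1)$, we may thus assume that these rows are planted independently, each with probability $1/k_1$. With probability $1-o(1)$, one of the first $n$ rows is planted. Let $y$ be the first such row.

Each run for $y$ now has exactly the law of our random instance conditioned on user 1 having type 1, with $S$ as that type's unlikable set. Given $(S,y)$, the runs are independent and identically distributed. Their law is invariant under permutations of the items that preserve $S$ and $y$. Hence all items of $S_y$ have a common conditional probability $f_1$ of being recommended to user 1. Likewise, all items $i\notin S$ with $y_i=-1$ have a common conditional probability $f_2$.

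We have $\mathbb E[|S_y|f_1]\le3R=o(d)$, and $|S_y|\ge d/2$ with probability $1-o(1)$. By Markov's inequality, $f_1\le1/100$ with probability $1-o(1)$.

In a single run, without conditioning on $y$, each recommendation is disliked with probability at least $1/3$ given the past. So user 1 dislikes at least $T/4$ recommendations with probability $1-o(1)$. It follows that, with probability $1-o(1)$ over $(S,y)$, the conditional expected number of dislikes is at least $T/5$. At most $d$ of these are in $S$, so $mf_2\ge T/5-d\ge T/6$. Thus $f_2\ge1/24$.

Since $1/100<1/50<1/24$, Hoeffding's inequality over the $g$ runs and a union bound over the items give $\widehat S=S_y$ with probability $1-o(1)$. The test therefore contradicts BPC. ∎

### A.6 Proof of Corollary 1

Treat samples as users and components as types, and put $k=n^{1/2-\eta}$. Every type has at least $n/(2k)$ users with overwhelming probability. Decrease $\varepsilon$ if necessary so that $B=m^{\varepsilon/50}\le n^{1/20}$.

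Build the clusters of Section 3 with $T=m$ and $X=1$, making two changes: take $\rho=B^{-5}$, and take $A^-(C)=A(C)=U_j$ for every level-$j$ cluster. The proofs of G2–G4 still apply, since $\rho n/(2k)\ge B^3/2$.

Lemmas 2–4 use neither A1 nor the rule for pruning lists. From G1 they use only the type sizes and (5), so it remains to verify (5) at each level of the induction. By the proof of Lemma 4, the outliers of a member of a level-$j$ cluster lie in a set $O\subseteq U_j$ of at most $E_j$ items. This is the set in (4) intersected with $U_j$, or $[m]$ at level 0. Without pruning, $O$ is determined by the types, the member, the cluster and $U_j$. Given these, each item of $O$ lies in $I_j\cap\Omega_w$ independently with probability $\pi_j\rho$. Thus $|O\cap I_j\cap\Omega_w|$ is binomial with mean at most $\rho D=D'/B^2$, and (5) holds with overwhelming probability.

All clusters are therefore good. Two members $u,v$ of a level-$L$ cluster satisfy $|q_{ui}-q_{vi}|\le2\tau_L<2\Delta$ on all but $2E_L\le2B^{42}$ items of $U_L$. With overwhelming probability, any two different types have $|q_{ui}-q_{vi}|\ge2\Delta$ on at least $m^\varepsilon/2=B^{50}/2$ items of $U_L$. Hence each level-$L$ cluster contains users of only one type. It contains all users of that type because its core is nonempty, and by Lemma 4 every user lies in such a cluster. ∎
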